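\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE \bf Funnel Control Under Convex Hard and Soft Output Constraints:\\ Near-Least Violation at Every Instant and Its Worst-Case Input Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats coupled, convex, time-varying hard and soft output constraints for uncertain square systems of relative degree $r$ with sign-definite input gain. Bounds on the size of the hard set, its interior margin and the constraint gradients are known. The dynamics and the speed of the constraints are not. First, an online planner and a funnel controller are designed which, from an initial output meeting the constraints with a margin, respect the hard constraints and keep the soft violation within a chosen tolerance $\mu$ of the least possible one at every instant. The soft constraints thus hold, with no recovery transient, whenever they are compatible with margin $\mu$. Next, under a growth condition on the plant, the peak input is shown to be $O((\omega(\mu)+\mu)\mu^{-r})$, where $\omega$ is an error bound modulus of the constraints that the controller does not know. For every nondegenerate family of constraints, in the worst case over re-timings, offsets and initial states, this order is necessary for tolerance $\mu/2$, even with an exact model and preview. Finally, when a speed bound is known, any number of priority levels is handled with input $O(\mu^{-r})$, with a constant independent of that number.
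\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Safety and performance requirements on a nonlinear system often take the form of time-varying output constraints, and the two kinds may contradict each other. Predictive control \cite{mayne}, control barrier functions \cite{ames} and prioritized optimization-based control \cite{arnstrom} can resolve such conflicts through online optimization, usually with a plant model. Funnel Control \cite{ilchmann} and Prescribed Performance Control (PPC) \cite{bech08,bech14} need neither, but in their basic form they treat every constraint as inviolable.

Mehdifar, Bechlioulis and Dimarogonas \cite{source} brought hard and soft constraints into PPC. For Euler--Lagrange systems with one hard and one soft interval per coordinate, they plan a Constraint Consistent Funnel (CCF) online and prove that the output stays in it. The soft interval is widened during a conflict, and the widening decays exponentially afterwards. They leave more general constraints and exact recovery as open directions.

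The closest later work is \cite{general}, by the same authors, which also reviews refinements of \cite{source} for interval constraints. It covers coupled, possibly nonconvex constraints and high relative degree. Its guarantee is invariance of the hard set and of a relaxed soft set, and recovery is subject to the absence of deadlocks. In \cite{lowcomplex}, least violating solutions are sought for a single class of constraints, with no hard ones to protect. The method of \cite{fazlyab} tracks time-varying convex programs using Hessians and time derivatives, and \cite{gkesoulis} prescribes the transient of an algorithm for static strongly convex programs. To our knowledge, these works do not guarantee near-least violation at every instant for an uncertain plant under coupled hard constraints, and do not determine the input that such a guarantee requires.

We settle both questions for convex constraints, given bounds on the size of the hard set, its interior margin and the constraint gradients. The initial output should meet the constraints with a margin, a condition relaxed in the Appendix. The input estimates need a growth condition on the plant.
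\begin{enumerate}
\item Theorem~\ref{th:main} keeps the hard constraints and stays within $\mu$ of the least soft violation at all times. The controller uses no model, preview, speed bound or dwell time, and its peak input is $O((\omega(\mu)+\mu)\mu^{-r})$. This is $O(\mu^{1-r})$ for the constraints of \cite{source}, $O(\mu^{1/2-r})$ for uniformly strongly convex soft constraints and $O(\mu^{-r})$ in general.
\item Theorem~\ref{th:lower} shows, for each nondegenerate family of constraints separately, that this order is necessary for tolerance $\mu/2$. The worst case is taken over re-timings and offsets of the family and over initial states.
\item Theorem~\ref{th:levels} assumes a known speed bound and treats $K$ ordered soft levels, down to the first one in conflict. The input is $O(\mu^{-r})$ uniformly in $K$.
\end{enumerate}
Our constraint class is smaller than that of \cite{general}. Example~\ref{ex:nonconvex} shows that without convexity the guarantee can be unattainable for any controller.

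Several ingredients are borrowed. Planning followed by funnel tracking appears in \cite{source,kdf}. Log-sum-exp consolidation and an auxiliary flow estimating the best attainable constraint level appear in \cite{lowcomplex}, and funnels on gradients in \cite{sunhu,gkesoulis}. We also use exact penalties \cite{han}, Polyak's step \cite{polyak}, gain increases at error thresholds \cite{miller}, a funnel on a filtered error \cite{bech08,chowdhury} and preemptive weights \cite{sherali}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\nabla$ for the gradient in $x$. The plant is
\begin{equation}\label{plant}
x^{(r)}=f(t,\mathbf{x})+G(t,\mathbf{x})u,\quad \mathbf{x}=(x,\dot x,\dots,x^{(r-1)}),
\end{equation}
with output $x\in\R^n$, input $u\in\R^n$, measured state $\mathbf{x}$ and $x_0\coloneqq x(0)$.

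\begin{assumption}\label{as:plant}
The unknown maps $f,G$ are measurable in $t$ and continuous in $\mathbf{x}$. On each compact set of states, uniformly in $t$, they are bounded and $\zeta^\top G\zeta\ge\lambda\|\zeta\|^2$ for some $\lambda>0$ and all $\zeta\in\R^n$.
\end{assumption}

The Euler--Lagrange systems of \cite{source} are covered, with $r=2$ and $G$ the inverse inertia matrix.

The hard constraints are $h_j(t,x)<0$, $j=1,\dots,m_h$, and the soft ones are $s_j(t,x)<0$, $j=1,\dots,m_s$. Let $h=\max_jh_j$, $s=\max_js_j$ and $m=m_h+m_s\ge2$.

\begin{assumption}\label{as:con}
Each constraint function $g\in\{h_j,s_j\}$ is convex and differentiable in $x\in\R^n$, and $g,\nabla g$ are locally Lipschitz in $(t,x)$. There are known constants $0<\eta\le1\le R$ such that, with $\B=\{x:\|x\|\le R\}$ and for all $t\geq0$:
\begin{enumerate}
\item[(i)] $\{x:h(t,x)\le0\}\subset\B$ and $\min_xh(t,x)\le-\eta$;
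\item[(ii)] $\|\nabla g(t,x)\|\le1$ on $\B$.
\end{enumerate}
For some unknown $L>0$, the maps $g(\cdot,x)$ and $\nabla g(\cdot,x)$ are $L$-Lipschitz for every $x\in\B$.
\end{assumption}

Condition (ii) is obtained by dividing the constraints by a known gradient bound. The soft set may be empty. The best soft value that safety allows is
\[
s^*(t)\coloneqq\min\{s(t,x):h(t,x)\le0\},
\]
which is not given to the controller. For a tolerance $\mu\in(0,1]$, put $\rho(t)=(s^*(t)+\mu)_+$ and define the CCF
\begin{equation}\label{ccf}
\mathcal F_\mu(t)\coloneqq\{x:\ h(t,x)<0,\ s(t,x)<\rho(t)\}.
\end{equation}

\textbf{Problem:} Design a causal model-free controller such that $x(t)\in\mathcal F_\mu(t)$ for all $t\ge0$.

If $s^*(t)\le-\mu$, then $\rho(t)=0$ and all soft constraints must hold at that same instant, whatever happened before. Otherwise the violation must be less than $\mu$ above the least possible one. We fix
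\begin{equation}\label{params}
\eps=\frac{\mu}{4r+24},\quad \Lambda=\frac{(8r+48)R}{\eta},\quad \delta=\frac{\eps}{\Lambda}.
\end{equation}

\begin{assumption}\label{as:init}
$s(0,x_0)\le-\mu$ and $\Lambda h(0,x_0)\le-\mu$.
\end{assumption}

If $x_0$ satisfies all constraints strictly, as in \cite{source}, this holds for all small $\mu$, and reducing $\mu$ only shrinks \eqref{ccf}. The next assumption is used only in input estimates.

\begin{assumption}\label{as:growth}
There are unknown $c_f\ge1$ and $\bar g,\lambda>0$ such that, whenever $\|x\|\le R+1$, we have $\|G\|\le\bar g$, $\zeta^\top G\zeta\ge\lambda\|\zeta\|^2$ and
\[
\|f\|\le c_f\Big(1+\sum_{i=1}^{r-1}\|x^{(i)}\|^{r/i}\Big).
\]
\end{assumption}

For $r=2$ this allows the usual quadratic Coriolis terms.

The geometry enters the estimates through one quantity. Let $S(t,a)=\{x:h(t,x)\le0,\ s(t,x)\le a\}$ and
\begin{equation}\label{omega}
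\omega(\mu)\coloneqq\sup\ \dist\big(x,S(t,a)\big),
\end{equation}
where the supremum is over $t\ge0$, $a\ge s^*(t)+\mu/2$ and $x\in S(t,a+\mu/2)$. It is the distance one may have to travel to lower the soft level by $\mu/2$.

\begin{remark}\label{rem:omega}
Always $\omega(\mu)\le R$, since the midpoint of $x$ and a point of $S(t,s^*(t))$ lies in $S(t,a)$. Suppose further that
\[
s(t,x)-s^*(t)\ge\alpha\,\dist(x,S(t,s^*(t)))^p
\]
on the hard set, with constants $\alpha>0$ and $p\ge1$. Then $\omega(\mu)\le(\mu/(2\alpha))^{1/p}$. Indeed, if $x\notin S(t,a)$, then $D=s(t,x)-s^*(t)>\mu/2$. Moving the fraction $\mu/(2D)$ of the way to the nearest minimizer reaches $S(t,a)$, over a distance of at most $\frac{\mu}{2D}(D/\alpha)^{1/p}$. One has $p=1$ for affine constraints with fixed normals, by Hoffman's error bound \cite{hoffman}, and $p=2$ for uniformly strongly convex $s_j$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
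\section{Main Results}

We first plan a reference whose $\delta$-neighborhood lies in \eqref{ccf} and whose derivatives are of the right order. We then track it, prove the lower bound, and pass to several priority levels.

\subsection{Online Constraint Consistent Funnel Planning}

Let $H(a)=\int_0^{a_+}\min\{1,\theta/\eps\}\,d\theta$ and $\nu=\eps/(2\ln m)$. For a vector $z$ with at most $m$ entries, define
\[
P(z)=H\Big(\nu\ln\Big(\frac1m\sum_je^{z_j/\nu}\Big)\Big).
\]
The function $P$ is convex, nonnegative and nondecreasing, and
\begin{equation}\label{P1}
(\max_jz_j)_+-\eps\le P(z)\le(\max_jz_j)_+,\quad \|\nabla P\|_1\le1.
\end{equation}
Since $H'$ is $1/\eps$-Lipschitz and the softmax map is $1/\nu$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, the gradient $\nabla P$ is $\ell/\eps$-Lipschitz for these norms, with $\ell=1+2\ln m$. Gradients of smooth convex functions are cocoercive in any norm \cite[Theorem 2.1.5]{nesterov}, which here means that $\pi=\nabla P(z)$ and $\pi'=\nabla P(z')$ satisfy
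\begin{equation}\label{P2}
(\pi'-\pi)^\top(z'-z)\ge(\eps/\ell)\|\pi'-\pi\|_1^2 .
\end{equation}
We merge the constraints into the convex penalty
\[
V(t,x)=P\big(\col(s_j+\mu)\big)+P\big(\col(\Lambda h_j+\mu)\big).
\]
On $\B$ it is Lipschitz in $t$ with constant $L_V=(1+\Lambda)L$.

\begin{lemma}\label{lem:pen}
Under Assumption~\ref{as:con}, the following hold for each $t$, which we omit from the notation.
\begin{enumerate}
\item[(a)] If $h(\zeta)\le0$, there is $\zeta'\in\B$ with $\|\zeta'-\zeta\|\le\eps$ and $\Lambda h(\zeta')\le-\mu$. It satisfies $s(\zeta')\le s(\zeta)+\eps$ and $V(\zeta')\le(s(\zeta)+\mu)_++\eps$.
\item[(b)] $V\ge\rho-2\eps$ on $\R^n$.
\item[(c)] If $V(\xi)\le\rho+\mu-3\eps$, then every $x$ with $\|x-\xi\|<\delta$ lies in $\mathcal F_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x_c$ with $h(x_c)\le-\eta$.

(a) Take $\zeta'=\zeta+\frac{\eps}{2R}(x_c-\zeta)$. Convexity gives $h(\zeta')\le-\eta\eps/(2R)=-\mu/\Lambda$. The rest follows from Assumption~\ref{as:con}(ii) and \eqref{P1}.

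(b) If $h(x)>0$, put $\theta=h(x)/(h(x)+\eta)$. Then $h\le0$ at $(1-\theta)x+\theta x_c$, so $s^*\le(1-\theta)s(x)+\theta(s^*+2R)$. This gives $s(x)+(2R/\eta)h(x)\ge s^*$. Hence, for every $x$,
\begin{equation}\label{exact}
(s+\mu)_++\Lambda h_+\ge\rho .
\end{equation}
Let $F=(s+\mu)_++(\Lambda h+\mu)_+$. By \eqref{P1} and \eqref{exact}, $V\ge F-2\eps\ge\rho-2\eps$.

(c) We have $F(\xi)\le\rho+\mu-\eps$, so $s(\xi)\le\rho-\eps$. If $h(\xi)\ge0$, then \eqref{exact} would give $F(\xi)\ge\rho+\mu$. Thus $h(\xi)<0$ and $(s(\xi)+\mu)_+\ge\rho$, which forces $h(\xi)\le-\delta$. The segment from $\xi$ to $x$ stays in $\B$ up to the first zero of $h$, and $h,s$ are $1$-Lipschitz on $\B$. So there is no such zero, and $s(x)<\rho$.
\end{proof}

The planner has states $w,q_1,\dots,q_r\in\R^n$, all initialized at $x_0$. With $\sigma=\eps/(2R^2)$, let
\begin{gather*}
\Phi(t,x)=V(t,x)+\tfrac{\sigma}{2}\|x-x_0\|^2,\\
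\varphi=\Phi(t,w),\qquad y=\nabla\Phi(t,w).
\end{gather*}
Define the monitoring signals
\begin{subequations}\label{monitors}
\begin{align}
z_0&=(R/\eps)^2\|y\|^2,\\
z_i&=\frac{V(t,q_i)-\varphi-3\mu/4}{\eps}-(i-1),\quad 1\le i\le r,
\end{align}
\end{subequations}
and $Z=\max_{0\le i\le r}z_i$. The dynamics are
\begin{subequations}\label{planner}
\begin{align}
\dot w&=-\kappa\,(R/\eps)^2\,y,\label{pw}\\
\dot q_1&=-4\kappa\,(z_1)_+\frac{\nabla V(t,q_1)}{\|\nabla V(t,q_1)\|^2},\label{pq1}\\
\dot q_i&=\frac{4\kappa}{\eps}(q_{i-1}-q_i),\quad 2\le i\le r,\label{pqi}
\end{align}
\end{subequations}
with $\dot q_1=0$ when $z_1\le0$. If $z_1>-1$, then $V(t,q_1)>\varphi\ge V(t,w)$, so $\nabla V(t,q_1)\ne0$ by convexity. The vector field is therefore well defined and locally Lipschitz.

To define the common gain $\kappa$, fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge1$, let $t_j$ be the first time at which $Z=1-2^{-j}$, and set
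\begin{equation}\label{gain}
\kappa(t)=1+\sum_{j:\,t_j\le t}2^j\beta\big(4^j(t-t_j)/\eps\big).
\end{equation}

The state $w$ may move fast, but it serves only to estimate $\rho$ by $\varphi$. The state $q_1$ rests until its penalty exceeds that estimate by $3\mu/4$, which ties its speed to $\omega$. The filters \eqref{pqi} add smoothness, and convexity keeps them in the CCF. The reference is $q\coloneqq q_r$. By \eqref{pqi}, its first $r-1$ derivatives are explicit functions of $q_1,\dots,q_r$ and of $\kappa$ and its derivatives. No constraint is differentiated in time.

\begin{lemma}\label{lem:plan}
Under Assumptions~\ref{as:con} and \ref{as:init}, the planner \eqref{planner}--\eqref{gain} has a unique solution on $[0,\infty)$. Its states remain in $\B$, $\kappa$ is bounded, and:
\begin{enumerate}
\item[(i)] $\|x-q(t)\|<\delta$ implies $x\in\mathcal F_\mu(t)$;
\item[(ii)] $q\in C^r$, $q(0)=x_0$, and for $1\le k\le r$,
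\[
q^{(k)}(0)=0,\qquad \|q^{(k)}(t)\|\le C_0(\omega(\mu)+\mu)\mu^{-k},
\]
where $C_0$ depends only on $r,R,\eta,L,m$ and $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:init} and \eqref{P1}, $V(0,x_0)=0$, so $x_0$ minimizes $\Phi(0,\cdot)$. Hence $y(0)=0$, $\varphi(0)=0$, $z_i(0)<0$ for $i\ge1$, and $Z(0)=0$. Between consecutive times $t_j$, the gain is a given smooth function and $Z<1$. We construct the solution successively on these intervals.

\textbf{\textit{Step 1: Consequences of $Z<1$.}} Strong convexity gives $\varphi\le\Phi(t,\zeta')+\|y\|^2/(2\sigma)=\Phi(t,\zeta')+\eps z_0$ for every $\zeta'$. Take $\zeta'$ from Lemma~\ref{lem:pen}(a), with $\zeta$ attaining $s^*(t)$. The quadratic term of $\Phi$ is at most $\eps$ on $\B$. Together with Lemma~\ref{lem:pen}(b), this yields
\begin{equation}\label{est}
\rho-2\eps\le\varphi\le\rho+3\eps .
\end{equation}
Since $\mu/4=(r+6)\eps$, the inequality $z_i<1$ gives
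\[
V(t,q_i)<\varphi+3\mu/4+r\eps\le\rho+\mu-3\eps .
\]
The same upper bound holds for $V(t,w)\le\varphi$. By Lemma~\ref{lem:pen}(c), all planner states lie in $\mathcal F_\mu(t)\subset\B$, and (i) holds. In particular, the states cannot escape in finite time.

\textbf{\textit{Step 2: Growth of $Z$.}} Let $N=2RL_V+\ell L_V^2$. We claim that
\begin{equation}\label{Zdot}
\eps\dot Z\le N-\kappa/2\quad\text{a.e. on }\{1/2\le Z<1\}.
\end{equation}
All $z_i$ are locally Lipschitz in time, so almost everywhere $\dot Z=\dot z_i$ for a maximizing index $i$.

\textit{Case $i=0$.} Let $g$ be either of the vectors $\col(s_j+\mu)$ and $\col(\Lambda h_j+\mu)$, with $L_g=L$ and $L_g=\Lambda L$, respectively. Put $W=P\circ g$. For $x,x'\in\B$ and times $t,t'$, write
\begin{gather*}
\pi=\nabla P(g(t,x)),\qquad \pi'=\nabla P(g(t',x')),\\
\Delta=g(t',x')-g(t,x),\qquad \Delta_0=g(t',x)-g(t,x),\\
\Delta_1=g(t',x')-g(t,x').
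\end{gather*}
Assumption~\ref{as:con} gives $\|\Delta_0\|_\infty\le L_g|t'-t|$ and $\|\Delta_1-\Delta_0\|_\infty\le L_g|t'-t|\|x'-x\|$. Since $\pi,\pi'\ge0$ and each $g_j$ is convex,
\begin{align*}
&(\nabla W(t',x')-\nabla W(t,x))^\top(x'-x)\\
&\quad\ge\pi'^\top(\Delta-\Delta_0)-\pi^\top(\Delta-\Delta_1)\\
&\quad=(\pi'-\pi)^\top(\Delta-\Delta_0)+\pi^\top(\Delta_1-\Delta_0)\\
&\quad\ge-\frac{\ell L_g^2}{4\eps}|t'-t|^2-L_g|t'-t|\|x'-x\|.
\end{align*}
The last line uses \eqref{P2} and completion of the square in $\|\pi'-\pi\|_1$. Add the two inequalities and the contribution of the quadratic term of $\Phi$. Setting $x=w(t)$ and $x'=w(t')$, dividing by $|t'-t|^2$ and letting $t'\to t$, we obtain
\[
\dot y^\top\dot w\ge\sigma\|\dot w\|^2-L_V\|\dot w\|-\ell L_V^2/(4\eps).
\]
By \eqref{pw}, $\dot z_0=-(2/\kappa)\dot y^\top\dot w$ and $\|\dot w\|=\kappa(R/\eps)\sqrt{z_0}$. Therefore, as $\kappa\ge1$ and $1/2\le z_0<1$,
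\[
\eps\dot z_0\le-\kappa z_0+2RL_V\sqrt{z_0}+\frac{\ell L_V^2}{2\kappa}\le N-\frac\kappa2 .
\]

\textit{Case $i\ge1$.} We have $\dot\varphi\ge-L_V+y^\top\dot w=-L_V-\kappa z_0$, so
\[
\eps\dot z_i\le2L_V+\kappa+\nabla V(t,q_i)^\top\dot q_i .
\]
For $i=1$ the last term equals $-4\kappa z_1\le-2\kappa$. For $i\ge2$, convexity bounds it by
\[
\tfrac{4\kappa}{\eps}\big(V(t,q_{i-1})-V(t,q_i)\big)=4\kappa(z_{i-1}-z_i-1)\le-2\kappa .
\]
Thus $\eps\dot z_i\le2L_V-\kappa$, and \eqref{Zdot} follows.

\textbf{\textit{Step 3: The gain is raised finitely often.}} Let $J\ge1$ be the least integer with $2^J>2N$, and suppose that $t_J$ occurs. From time $t_J+4^{-J}\eps$ on, $\kappa>2N$, so $\dot Z\le0$ a.e. where $Z\ge1/2$. Before that time, \eqref{Zdot} lets $Z$ rise above $1-2^{-J}$ by at most $4^{-J}N<2^{-J-1}$. Hence $t_{J+1}$ never occurs, and the solution is global. As $J$ does not depend on $\mu$, the function $\gamma=4\kappa/\eps$ satisfies
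\begin{equation}\label{gamma}
|\gamma^{(l)}|\le C_1\mu^{-1-l},\quad 0\le l\le r,
\end{equation}
with $C_1$ depending only on $r,R,\eta,L,m$ and $\beta$.

\textbf{\textit{Step 4: Derivative bounds.}} Write $\omega=\omega(\mu)$ and suppose that $z_1>0$. By \eqref{est}, $V(t,q_1)>\rho+3\mu/4-2\eps$. By Step 1, $q_1\in S(t,a+\mu/2)$ with $a=\rho-\mu/2\ge s^*+\mu/2$. So there is $\zeta\in S(t,a)$ within distance $\omega$ of $q_1$. Lemma~\ref{lem:pen}(a) then gives $\zeta'$ with
\[
\|\zeta'-q_1\|\le\omega+\eps,\qquad V(t,\zeta')\le\rho+\mu/2+\eps .
\]
By convexity,
\[
(\omega+\eps)\|\nabla V(t,q_1)\|\ge\mu/4-3\eps\ge\eps .
\]
Consequently $\|\dot q_1\|\le\gamma(\omega+\eps)$ at all times.

For $i\ge2$ let $d_i=q_{i-1}-q_i$. Then $\dot d_i=\dot q_{i-1}-\gamma d_i$ and $d_i(0)=0$. Induction on $i$ gives $\|d_i\|\le\omega+\eps$ and $\|\dot q_i\|\le\gamma(\omega+\eps)$. Moreover, $q_1\in C^1$, hence $q_i\in C^i$, and
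\[
q_i^{(k+1)}=\sum_{l=0}^k\binom kl\gamma^{(l)}d_i^{(k-l)},\quad 1\le k<i .
\]
With \eqref{gamma}, induction on $k$ yields $\|q_i^{(k)}\|\le C_0(\omega+\mu)\mu^{-k}$ for $1\le k\le i\le r$. Finally, $z_1(0)<0$, so all $q_i$ are constant near $t=0$.
\end{proof}

\subsection{Funnel-Based Controller Design}

\textbf{Step I.} Choose $\bar v\ge1$ with $\|x^{(i)}(0)\|\le\bar v$ for $1\le i<r$, and put $\tau=\delta/(2^r\bar v)$. With $e=x-q$, define
\[
e_k=\sum_{i=0}^k\binom ki\tau^ie^{(i)},\quad 0\le k<r,\qquad \hat e=\frac{e_{r-1}}{\delta}.
\]

\textbf{Step II.} With any $k_u>0$, apply
\begin{equation}\label{control}
u=-k_u\frac{\hat e}{1-\|\hat e\|^2}.
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:plant}--\ref{as:init}, the closed loop \eqref{plant}, \eqref{planner}--\eqref{control} has a Carath\'eodory solution, and every maximal solution is global. The plant and planner states, $\kappa$ and $u$ are bounded, $u$ is continuous, and for all $t\ge0$,
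\begin{equation}\label{goal}
h(t,x(t))<0,\qquad s(t,x(t))<(s^*(t)+\mu)_+ .
\end{equation}
If Assumption~\ref{as:growth} also holds, then
\begin{equation}\label{upper}
\sup_{t\ge0}\|u(t)\|\le C\,\frac{\omega(\mu)+\mu}{\mu^r},
\end{equation}
where $C$ depends only on $r,R,\eta,L,m,\beta,c_f,\lambda,k_u$ and $\bar v$.
\end{theorem}

\begin{proof}
The planner does not depend on the plant, so $q$ is a given function with the properties of Lemma~\ref{lem:plan}. Put $\Omega=\omega(\mu)+\mu\in[\mu,R+1]$.

\textbf{\textit{Phase I.}} Since $e(0)=0$, $q^{(i)}(0)=0$ and $\tau\le1$, we have $\|e_k(0)\|\le2^{r-1}\tau\bar v=\delta/2$ for all $k<r$. The Carath\'eodory conditions hold on the open set $\|\hat e\|<1$, so a solution exists. Consider any maximal one, defined on $[0,t_{\max})$.

\textbf{\textit{Phase II.}} For $k<r-1$ we have $\tau\dot e_k=-e_k+e_{k+1}$. Backward induction from $\|e_{r-1}\|<\delta$ gives $\|e_k\|<\delta$ for all $k$. In particular $\|e\|<\delta$, and Lemma~\ref{lem:plan}(i) gives \eqref{goal} on $[0,t_{\max})$. From $\tau^ie^{(i)}=\sum_{k\le i}\binom ik(-1)^{i-k}e_k$ we get
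\begin{equation}\label{eder}
\|e^{(i)}\|\le(2/\tau)^i\delta,\quad 0\le i<r .
\end{equation}
Thus $\mathbf x$ remains in a compact set independent of $t_{\max}$. Let $\lambda$ be the constant of Assumption~\ref{as:plant} for this set. Differentiation gives $\delta\dot{\hat e}=\tau^{r-1}(Gu+\Psi)$, where
\[
\Psi=f-q^{(r)}+\sum_{i=0}^{r-2}\binom{r-1}{i}\tau^{i+1-r}e^{(i+1)} .
\]
By \eqref{eder},
\[
\|\Psi\|\le\bar\Psi\coloneqq\sup\|f\|+\sup\|q^{(r)}\|+3^r\delta\tau^{-r}<\infty,
\]
the suprema being taken along the solution. Then \eqref{control} implies
\[
\delta\,\hat e^\top\dot{\hat e}\le\tau^{r-1}\|\hat e\|\,(\bar\Psi-\lambda\|u\|).
\]
Now $\|u\|$ is an increasing function of $\|\hat e\|$, and $\|u(0)\|<k_u$. Hence
\begin{equation}\label{ubound}
\|u(t)\|\le\max\{k_u,\bar\Psi/\lambda\},\quad t\in[0,t_{\max}).
\end{equation}

\textbf{\textit{Phase III.}} By \eqref{ubound}, $\|\hat e\|$ stays away from $1$. Since $\mathbf x$ is bounded as well, $t_{\max}=\infty$. It remains to prove \eqref{upper}. Below, $C$ denotes constants with the stated dependence. We have $\delta\tau^{-i}\le C\mu^{1-i}\le C\Omega\mu^{-i}$. So \eqref{eder} and Lemma~\ref{lem:plan}(ii) give $\|x^{(i)}\|\le C\Omega\mu^{-i}$ for $1\le i<r$. As $\Omega\le R+1$,
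\[
\|x^{(i)}\|^{r/i}\le C\Omega^{r/i}\mu^{-r}\le C\Omega\mu^{-r}.
\]
Also $1\le\Omega\mu^{-r}$. Assumption~\ref{as:growth} now gives $\bar\Psi\le C\Omega\mu^{-r}$, and \eqref{ubound} holds with the $\lambda$ of that assumption.
\end{proof}

We now return to the setting of \cite[Theorem 1]{source}. The hard constraints are $\underline h_i(t)<x_i<\bar h_i(t)$ and the soft ones are $\underline s_i(t)<x_i<\bar s_i(t)$, with bounded Lipschitz bounds. Their overlap is $o_i=\min\{\bar h_i-\underline s_i,\ \bar s_i-\underline h_i\}$.

\begin{corollary}\label{cor:box}
Let Assumption~\ref{as:plant} hold. Suppose that the hard intervals lie in $[-R,R]$ and have width at least $2\eta$, that the soft intervals have width at least $2\mu$, and that Assumption~\ref{as:init} holds in each coordinate. Run one scalar planner per coordinate and apply \eqref{control} to the stacked reference. Then the hard constraints always hold, and for every $i$ and $t$,
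\[
\max\{\underline s_i-x_i,\ x_i-\bar s_i\}<(\mu-o_i(t))_+ .
\]
If the bounds of Assumption~\ref{as:growth} hold for $\|x\|\le\sqrt nR+1$, the peak input is $O(\mu^{1-r})$.
\end{corollary}

\begin{proof}
In coordinate $i$, $s^*=\max\{-o_i,-(\bar s_i-\underline s_i)/2\}$, so $\rho=(\mu-o_i)_+$. Remark~\ref{rem:omega} applies with $\alpha=p=1$, so $\omega(\mu)\le\mu/2$. Phases I--III apply to the stacked reference and give $|x_i-q_{(i)}|<\delta$ for each of its components $q_{(i)}$.
\end{proof}

The condition $o_i>\mu$ is the one under which the modification signals of \cite{source} decay exponentially. Here the soft constraint holds as soon as that condition does, whatever happens in the other coordinates. The additional information used is $R$ and $\eta$.

\subsection{A Lower Bound on the Input}

A \emph{variant} of the given constraints is a family
\[
h_j(\theta(t),x)<0,\qquad s_j(\theta(t),x)-b(t)<0,
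\]
where $\theta:\R_{\ge0}\to\R_{\ge0}$ and $b:\R_{\ge0}\to\R$ are $1$-Lipschitz. The shapes are unchanged; they are re-timed, and the soft funnel is widened or narrowed. Every variant satisfies Assumption~\ref{as:con} with $L+1$ in place of $L$, and its modulus is at most $\omega(\mu)$. Hence \eqref{upper} holds for all variants with a single constant.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:plant}, \ref{as:con} and \ref{as:growth} hold. Suppose the constraints are nondegenerate, in the sense that $s(t,\cdot)$ varies by at least $\mu$ over $\{h(t,\cdot)\le0\}$ for some $t$. Then $\omega(\mu)\ge\mu/2$. Moreover, there are a variant and an initial state at rest, satisfying Assumption~\ref{as:init}, such that every input keeping $x(t)$ in the variant's funnel $\mathcal F_{\mu/2}(t)$ obeys
\[
\|u\|_{\mathcal L_\infty}\ge c\,\frac{\omega(\mu)}{\mu^r}-c' .
\]
The constants $c,c'>0$ depend only on $r,R,c_f$ and $\bar g$. The input may depend on the plant and on the future of the constraints.
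\end{theorem}

\begin{proof}
Write $\omega=\omega(\mu)$. At some time there is a point with $h\le0$ and $s=s^*+\mu$. Its distance from $S(t,s^*+\mu/2)$ is at least $\mu/2$, because $s$ is $1$-Lipschitz on $\B$. Thus $\omega\ge\mu/2$.

\textbf{\textit{Step 1: A forced displacement.}} Choose $t_0$, $a\ge s^*(t_0)+\mu/2$ and $\xi\in S(t_0,a+\mu/2)$ with $\dist(\xi,S(t_0,a))\ge3\omega/4$. Let $x_0$ be the point obtained from $\xi$ by Lemma~\ref{lem:pen}(a). Since $\eps\le\mu/28\le\omega/14$,
\begin{gather*}
\Lambda h(t_0,x_0)\le-\mu,\qquad s(t_0,x_0)\le a+\mu,\\
\dist(x_0,S(t_0,a))\ge\omega/2 .
\end{gather*}
Take $\theta\equiv t_0$ and $b(t)=a+(2\mu-t)_+$. Then Assumption~\ref{as:init} holds. At time $T=2\mu$ the variant's best soft value is $s^*(t_0)-a\le-\mu/2$, so its funnel $\mathcal F_{\mu/2}(T)$ lies in $S(t_0,a)$. Therefore $\|x(T)-x_0\|\ge\omega/2$.

\textbf{\textit{Step 2: The cost of the displacement.}} Let $A=c_f+\bar g\|u\|_{\mathcal L_\infty}$ and $c_0=(4rc_f)^{-r}$, and suppose that $2AT^r\le c_0$. As long as $\|x^{(i)}\|\le2AT^{r-i}$ for all $1\le i<r$, we have
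\[
\|x^{(i)}\|^{r/i}\le2A(2AT^r)^{(r-i)/i}\le2Ac_0^{1/r}.
\]
Since $x(t)\in\B$, Assumption~\ref{as:growth} then gives $\|x^{(r)}\|\le3A/2$. Integration from rest gives $\|x^{(i)}(t)\|\le\frac32At^{r-i}$. By continuity these bounds persist on $[0,T]$, and so $\omega/2\le2AT^r$.

In either case, using $\omega\le R$,
\[
2A(2\mu)^r\ge\min\{c_0,\omega/2\}\ge c_0\,\omega/(2R),
\]
which proves the claim.
\end{proof}

\begin{remark}
Let $U(\mu)$ be the infimal peak input achieving \eqref{goal}, in the worst case over variants and over rest states satisfying Assumption~\ref{as:init}. Suppose that $r\ge2$ and that $\omega(\mu)$ is of exact order $\mu^{1/p}$, $1\le p\le\infty$. Theorem~\ref{th:main}, together with Theorem~\ref{th:lower} applied at $2\mu$, gives
\[
U(\mu)=\Theta(\mu^{1/p-r})\quad\text{as }\mu\to0 .
\]
The controller attains this order without knowing $p$. In particular, no input bound independent of $\mu$ is possible. These are worst-case statements, and a particular smooth problem may be cheaper.
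\end{remark}

\subsection{Several Priority Levels}

Let $g^0=h$, and let $g^1,\dots,g^K$ be soft levels in decreasing order of priority, with $g^k=\max_jg^k_j$. Now $m$ counts all constraint functions. For $k\ge1$, with $\inf\emptyset=+\infty$, put
\[
s_k^*(t)=\inf\{g^k(t,x):\ g^i(t,x)\le-\mu,\ 0\le i<k\}.
\]
The objective is, for all $t\ge0$ and $1\le k\le K$,
\begin{equation}\label{goalK}
h(t,x(t))<0,\qquad g^k(t,x(t))<(s_k^*(t)+\mu)_+ .
\end{equation}
Thus the longest initial list of levels that is compatible with margin $\mu$ holds exactly. The next level is within $\mu$ of its best value over the points meeting that list with margin $\mu$. Nothing is required of later levels.

Encoding the priorities by weights calls for an accuracy of order $\mu^{K+1}$, which suggests an input whose exponent grows with $K$. This does not happen, because only the planner needs that accuracy. Let $\chi=\eps/(4R)$ and $\sigma_K=\chi^K\eps/(2R^2)$, and define
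\begin{align*}
P_k(t,x)&=P\big(\col_j(g^k_j(t,x)+\mu-\eps)\big),\\
\Phi_K(t,x)&=\sum_{k=0}^K\chi^kP_k(t,x)+\frac{\sigma_K}{2}\|x-x_0\|^2 .
\end{align*}
With $T=\eps/L$ and $w(t)=x_0$ for $t\le0$, the planner is
\begin{subequations}\label{plannerK}
\begin{align}
\dot w&=-\frac{2L}{\sigma_K\chi^K\eps}\nabla\Phi_K(t,w),\\
q(t)&=\int_0^1\beta'(\theta)\,w(t-\theta T)\,d\theta .
\end{align}
\end{subequations}

\begin{theorem}\label{th:levels}
Let Assumption~\ref{as:plant} hold, and let all $g^k_j$ satisfy Assumption~\ref{as:con} with a known $L$. Suppose that $\mu\le\eta$ and $g^k(0,x_0)\le-\mu$ for $0\le k\le K$. Then the controller \eqref{plannerK}, \eqref{control} achieves \eqref{goalK}, with global solutions and bounded states and input. If Assumption~\ref{as:growth} also holds, then $\sup_t\|u(t)\|\le C\mu^{-r}$, where $C$ depends only on $r,R,\eta,L,\beta,c_f,\lambda,k_u$ and $\bar v$, and hence not on $K$ or $m$.
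\end{theorem}

\begin{proof}
\textbf{\textit{Step 1: Accuracy of $w$.}} On $\B$, $\Phi_K$ is $2L$-Lipschitz in $t$, because $\chi\le1/2$. Let $E(t)=\Phi_K(t,w(t))-\min_{\B}\Phi_K(t,\cdot)$, so that $E(0)=0$. Strong convexity gives $\|\nabla\Phi_K(t,w)\|^2\ge2\sigma_KE$. While $w\in\B$, we therefore have
\[
\dot E\le4L-4LE/(\chi^K\eps)\quad\text{a.e.},
\]
and hence $E\le\chi^K\eps$. The quadratic term of $\Phi_K$ is at most $\chi^K\eps$ on $\B$. So for all $\zeta\in\B$,
\begin{equation}\label{weighted}
\sum_i\chi^iP_i(t,w(t))\le\sum_i\chi^iP_i(t,\zeta)+2\chi^K\eps .
\end{equation}

\textbf{\textit{Step 2: Past values of $w$ remain admissible.}} Fix $t$, $k\in\{0,\dots,K\}$ and $\zeta\in\B$ with $g^i(t,\zeta)\le-\mu$ for $i<k$. Let $t'\in[(t-T)_+,t]$, and apply \eqref{weighted} at time $t'$. For $i<k$ we have $P_i(t',\zeta)=0\le P_i(t',w(t'))$. Each $P_i$ is $1$-Lipschitz on $\B$, so the terms with $i>k$ on the two sides differ in total by at most $2R\sum_{i>k}\chi^i\le\chi^k\eps$. Thus
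\[
P_k(t',w(t'))\le P_k(t',\zeta)+3\eps .
\]
By \eqref{P1} and $L(t-t')\le\eps$,
\begin{align}
g^k(t,w(t'))&\le(g^k(t,\zeta)+\mu)_+-\mu+6\eps\nonumber\\
&\le(g^k(t,\zeta)+\mu)_+-\eps .\label{past}
\end{align}
For $k=0$, choose $\zeta$ with $h(t,\zeta)\le-\eta\le-\mu$. Then $h(t,w(t'))\le-\eps$. Taking $t'=t$ shows that $w$ never reaches the boundary of $\B$, so these estimates hold for all time. For $k\ge1$ with $s^*_k(t)<\infty$, choose $\zeta$ attaining $s_k^*(t)$.

\textbf{\textit{Step 3: Averaging and tracking.}} The point $q(t)$ is an average of the points $w(t')$ above, since $w=w(0)$ at negative times. By \eqref{past} and convexity,
\[
h(t,q(t))\le-\eps,\qquad g^k(t,q(t))\le(s_k^*(t)+\mu)_+-\eps .
\]
As in Lemma~\ref{lem:pen}(c), every $x$ with $\|x-q(t)\|<\delta$ satisfies \eqref{goalK}. Moreover, $q(0)=x_0$ and, for $i\ge1$,
\[
q^{(i)}(t)=T^{-i}\int_0^1\beta^{(i+1)}(\theta)\,w(t-\theta T)\,d\theta .
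\]
Hence $q^{(i)}(0)=0$ and $\|q^{(i)}\|\le C\mu^{-i}$ for $1\le i\le r$, with $C$ depending only on $r,R,L$ and $\beta$. Phases I--III of the proof of Theorem~\ref{th:main} now apply with $\Omega=1$.
\end{proof}

The internal gain in \eqref{plannerK} does grow with $K$, which makes the planner stiff. It does not enter the bound on the plant input.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical Examples}

The first example shows that the order $\mu^{-r}$ can be forced by one fixed problem, from every initial state.

\begin{example}[A rotating half-plane]
Let $x^{(r)}=u$ in $\R^2$, with hard constraints $|x_1|<1$, $|x_2|<1$, and
\[
s(t,x)=x_1\sin t+x_2\cos t+\min\{t,4\}-1 .
\]
Assumptions~\ref{as:plant}--\ref{as:growth} hold with $x_0=0$. Let $\mu\le1/12$. For $t\ge4$, either \eqref{goal} or \eqref{goalK} with $K=1$ implies
\[
x_1\sin t+x_2\cos t<-|\sin t|-|\cos t|+3\mu .
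\]
Since $|x_2|<1$, this gives $x_1\sin t<-|\sin t|+3\mu$. Thus $x_1>1/2$ at $t=2\pi-\arcsin(6\mu)$, and $x_1<-1/2$ at $t=2\pi+\arcsin(6\mu)$. It follows that $\sup|\dot x_1|\ge1/(6\pi\mu)$.

The Landau--Kolmogorov inequality on the half-line \cite{kwong} states that $\|\dot\phi\|_{\mathcal L_\infty}^r\le c_r\|\phi\|_{\mathcal L_\infty}^{r-1}\|\phi^{(r)}\|_{\mathcal L_\infty}$, with $c_r$ depending only on $r$. With $\phi=x_1$ it gives $\|u\|_{\mathcal L_\infty}\ge c_r^{-1}(6\pi\mu)^{-r}$. So the exponent in Theorem~\ref{th:levels} is optimal. For $r=2$, this one coupled constraint costs order $\mu^{-2}$, whereas the interval constraints of \cite{source} cost at most order $\mu^{-1}$.
\end{example}

\begin{example}[Convexity cannot simply be dropped]\label{ex:nonconvex}
Let
\begin{align*}
h(x)&=x_1^2+100(x_2-x_1^2)^2-4,\\
s(t,x)&=(x_1-\sin t)^2+(x_2-4)^2-2 .
\end{align*}
Each function has a single critical point, which is its global minimizer. The points $(\pm2,4)$ satisfy $h=0$. Hence $s^*\le2$ always, and $s^*\le-1$ when $|\sin t|=1$.

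Suppose that a continuous $x(\cdot)$ satisfies \eqref{goal} with $\mu\le1$. The hard constraint gives $|x_2-x_1^2|<0.2$. When $\sin t=1$ we need $s<0$, so $x_2>2.5$ and $x_1>-0.5$, and these force $x_1>0$. By symmetry, $x_1<0$ when $\sin t=-1$. In between there is a time with $x_1=0$. At that time $|x_2|<0.2$ and $s>12>\rho$, a contradiction. Rescaling both functions only rescales $\mu$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For convex constraints with known geometric bounds, the exponential recovery of \cite{source} can be replaced by a guarantee that holds at every instant. The output is safe, its soft violation is within $\mu$ of the least possible one, and the soft constraints hold whenever they are compatible with margin $\mu$. Under a growth condition, the input meets a worst-case lower bound for each nondegenerate constraint geometry, up to constants and a halving of the tolerance. With a known speed bound, further priority levels leave the worst-case order $\mu^{-r}$ unchanged. Measurement noise, discretization of the planner, and priority levels with unknown speed remain to be studied.

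%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix[Relaxing the Initial Condition and the Plant Structure]

\textit{Initial violation of the soft constraints.} Suppose only that $h(0,x_0)<0$. Take $\mu\le\min\{1,-\Lambda h(0,x_0)\}$ and any deadline $T_0>0$, and replace each $s_j$ by $s_j-b(t)$, where
\[
b(t)=(s(0,x_0)+\mu)_+\,(1-t/T_0)_+ .
\]
Assumption~\ref{as:init} then holds, $\omega$ is unchanged, and $L$ grows by at most $b(0)/T_0$. Theorem~\ref{th:main} gives $h(t,x(t))<0$ and
\[
s(t,x(t))<\max\{s^*(t)+\mu,\ b(t)\}\quad\text{for all }t\ge0 .
\]
In particular, \eqref{goal} holds from time $T_0$ on.

\textit{Strict-feedback plants.} Consider
\[
\dot\xi_i=f_i(t,\xi_1,\dots,\xi_i)+G_i(t,\xi_1,\dots,\xi_i)\xi_{i+1},\quad 1\le i\le r,
\]
with $\xi_1=x$, $\xi_{r+1}=u$, and each pair $(f_i,G_i)$ as in Assumption~\ref{as:plant}. Keep either planner and use the recursion of \cite{bech14} in the form $v_0=q$,
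\[
\hat e_i=\frac{\xi_i-v_{i-1}}{\vartheta_i},\qquad v_i=-\frac{\hat e_i}{1-\|\hat e_i\|^2},\qquad u=v_r,
\]
with constants $\vartheta_1=\delta$ and $\vartheta_i>\|\xi_i(0)-v_{i-1}(0)\|$ for $i\ge2$.

On a maximal solution, suppose that $v_0,\dots,v_{i-1}$ are bounded and Lipschitz, as $v_0$ is. Then $\xi_1,\dots,\xi_i$ and $\xi_{i+1}-v_i$ are bounded, so $\vartheta_i\dot{\hat e}_i$ equals $G_iv_i$ plus a bounded term. The argument for \eqref{ubound} bounds $v_i$. Hence $\dot{\hat e}_i$ is bounded, $\|\hat e_i\|$ stays away from $1$, and $v_i$ is Lipschitz. By induction the solution is global and bounded, with $\|x-q\|<\delta$. Therefore \eqref{goal} and \eqref{goalK} extend to these plants. The input estimates are not claimed for them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
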